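\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\T}{\top}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tS}{\mathcal{S}}
\newcommand{\tT}{\mathcal{T}}
\newcommand{\tD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Os}{O^*}

\title{\Large\bf Decomposing and Denoising Smoothed Third Order Tensors\\ of Superlinear Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $n\times n\times n$ tensor whose CP rank $R$ is much larger than $n$. Polynomial time algorithms are known up to rank about $n^{3/2}$ for purely random factors, but only up to rank $2n$ for smoothed factors, that is, arbitrary vectors plus a small random perturbation. We show that smoothed tensors can be decomposed exactly in polynomial time up to rank $n^{7/6}$. If the unperturbed factors do not concentrate in a few directions, we reach rank $n^{5/4}$ and attain the ideal denoising error $(1+o(1))\sigma\sqrt{3Rn}$ at signal-to-noise ratio $n^{3/4}$. Furthermore, up to rank $n^{3/2}$ we compute a list that approximates almost all components on subspaces of dimension $(1-o(1))n$. All thresholds hold up to a fixed power of $\rho/\log n$, where $\rho$ is the size of the perturbation.
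\end{abstract}

\section{Introduction}
Writing a tensor as a sum of rank-one terms, the CP decomposition, is a basic tool in data analysis and in learning latent variable models \cite{KB,AGHKT}. Unlike a matrix factorization, it can be unique even when the number of terms $R$ far exceeds the dimension $n$. Such tensors are called \emph{overcomplete}.

Computing the decomposition is NP hard \cite{Has}, so one asks how close an efficient estimator can come to the ideal one. For third order tensors of small rank, Zheng and Tomioka \cite{ZT} and Hopkins et al.\ \cite{HSS} showed that unfolding finds the factors at signal-to-noise ratio $n^{3/4}$, as conjectured in \cite{RM}. Zheng and Tomioka then built a convex estimator on the estimated subspaces. Their benchmark is the error $\sigma\sqrt{Rn}$, suggested by the intractable maximum likelihood estimator. They observed that non-convex CP fitting attains it in experiments, but without a guarantee. When $R\ge n$, the factors span the whole space, and there is no subspace left to estimate.

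For overcomplete tensors even the noiseless problem is poorly understood. If the factors are independent and uniformly random, polynomial time algorithms work up to rank $n^{3/2}/{\rm polylog}(n)$ \cite{GM,MSS,Ding}. Low-degree lower bounds suggest that this exponent is optimal \cite{Wein}; see \cite{Beyond} for a trade-off between rank and running time. These algorithms rely on the factors being nearly orthogonal. To allow correlated factors, Bhaskara et al.\ \cite{BCMV} introduced the \emph{smoothed} model, in which arbitrary factors are slightly perturbed at random, and they asked for algorithms for overcomplete third order tensors \cite{BCMVopen}. The classical simultaneous diagonalization method handles $R\le n$ \cite{Har,LRA}. Algebraic methods have since reached $4n/3$ \cite{Koi} and $(2-\eps)n$ \cite{KMW}. Kothari et al.\ \cite{KMW} also proved that flattenings of their type stop at linear rank, and raised the possibility that generic factors are fundamentally harder than random ones. To our knowledge, no polynomial time algorithm for superlinear rank was known in the smoothed model, even for perturbations of constant size.

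In this paper, we give such an algorithm. The idea is that the perturbation of each factor is an approximate \emph{dual vector}: contracting the tensor with it leaves a matrix that is nearly rank one in spectral norm. We search for a component and its dual vectors together, by a semidefinite relaxation of constant degree.

Our contributions are as follows. Here we omit fixed powers of $\rho/\log n$, where $\rho$ is the size of the perturbation.
\smallbreak
\noindent 1. Smoothed tensors of rank up to $n^{7/6}$ can be decomposed to any precision in polynomial time, with no assumption on the unperturbed factors (Theorem \ref{thm:exact}).\\
\noindent 2. If the unperturbed factor matrices have nearly the smallest possible spectral norm, the rank can be $n^{5/4}$. At signal-to-noise ratio $n^{3/4}$, the squared denoising error is then at most $(1+o(1))\sigma^2$ times the number of parameters (Theorem \ref{thm:denoise}).\\
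\noindent 3. A weaker, list form of recovery holds up to rank $n^{3/2}$, the exponent of the purely random case (Theorem \ref{thm:list}).
\smallbreak
Table \ref{tab} compares these results with earlier ones. They allow $\rho=n^{-c}$ for a small constant $c>0$, but not an arbitrarily small $\rho$. They therefore do not settle the question for generic factors.

\begin{table}[tb]
\centering
\caption{Ranks handled in polynomial time for $n\times n\times n$ tensors. Logarithmic factors are omitted, and so are powers of $\rho$ in the last three rows.}\label{tab}
\smallbreak
\begin{tabular}{l|l|l|l}
Method & Factors & Rank & Recovery\\ \hline
Diagonalization \cite{Har,LRA} & generic & $n$ & exact\\
Koszul--Young flattening \cite{KMW} & generic & $(2-\eps)n$ & exact\\
Sum of squares \cite{MSS} & purely random & $n^{3/2}$ & approximate\\
Theorem \ref{thm:exact} & smoothed & $\boldsymbol{n^{7/6}}$ & exact\\
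Theorem \ref{thm:denoise} & smoothed, spread means & $\boldsymbol{n^{5/4}}$ & exact, ideal denoising\\
Theorem \ref{thm:list} & smoothed & $\boldsymbol{n^{3/2}}$ & list, almost all terms
\end{tabular}
\end{table}

\subsection*{Notation}
The letters $k,\ell,m$ always denote the three modes in some order, and $i,j$ index components. For a tensor $\tT$, we write $T_{(k)}$ for its mode-$k$ unfolding, $\tT[u]_k$ for the matrix obtained by contracting mode $k$ with $u$, and $\tT(u,v,w)=\ip{\tT,u\circ v\circ w}$. The norm $\|\cdot\|$ is the spectral norm for matrices and the Euclidean norm for vectors and tensors; $\|\cdot\|_F$ is the Frobenius norm of a matrix. We denote the column-wise Kronecker product by $\odot$ and the entry-wise product by $*$, so that $(A\odot B)^\T(A'\odot B')=(A^\T A')*(B^\T B')$. Schur's inequality states that $\|M*N\|\le\max_iM_{ii}\,\|N\|$ for $M\succeq0$. In particular, $\|A\odot B\|\le\|A\|\max_i\|b_i\|$.

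Let $L=(\log n)/\rho$. The letter $C$ denotes absolute constants. We write $a\lesssim b$ if $a\le L^Cb$, and $\Os(b)$ for a term of norm $\lesssim b$. With high probability means with probability $1-o(1)$ as $n\to\infty$.

\section{The power of a single contraction}
\subsection{Dual vectors for smoothed components}
Consider the model
\begin{equation}\label{eq:model}
\tY=\tX^*+\sigma\tE,\qquad \tX^*=\sum_{i=1}^R\tT_i,\qquad \tT_i=a_{1i}\circ a_{2i}\circ a_{3i},\qquad a_{ki}=\bar a_{ki}+\rho g_{ki}.
\end{equation}
The \emph{means} $\bar a_{ki}\in\R^n$ are arbitrary unknown vectors of norm at most one, and $0<\rho\le1$. The vectors $g_{ki}\sim\mathcal N(0,I/n)$ and the standard normal entries of $\tE$ are all independent. The parameters $R,\rho,\sigma$ are known. Let $A_k,\bar A_k,G_k$ be the $n\times R$ matrices with columns $a_{ki},\bar a_{ki},g_{ki}$, and put
\[
\kappa=R/n,\qquad s=\kappa+\sigma n .
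\]
Throughout the paper we assume
\begin{equation}\label{eq:standing}
n\le R\le n^{3/2}/L^{C_*},\qquad \sigma\le n^{-3/4}/L^{C_*}.
\end{equation}
The absolute constant $C_*$ is chosen after all others. We call a quantity \emph{negligible} if it can be made smaller than any fixed power of $1/L$ by increasing $C_*$.

The means are \emph{spread} if $\|\bar A_k\|^2\le\kappa\log n$ for all $k$. Any matrix with $R$ unit columns has squared norm at least $\kappa$, so this only excludes unusually popular directions. It allows, for example, $n$ clusters of $\kappa$ identical means each.

Popular directions show up as large singular values of the unfoldings, and we damp them. Define
\[
W_k=\bigl(I+Y_{(k)}Y_{(k)}^\T/s^2\bigr)^{-1/2}.
\]
When the means are assumed to be spread, we take $W_k=I$ instead. Let $\tZ$ be the tensor obtained by applying $W_k$ to mode $k$ of $\tY$ for every $k$. Its components are
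\[
t_i=b_{1i}\circ b_{2i}\circ b_{3i},\qquad b_{ki}=W_ka_{ki},\qquad B_k=W_kA_k .
\]
The next lemma (proven in Appendix \ref{app:duals}) says that each of them can be isolated by one contraction.

\begin{lemma}\label{lem:duals}
Let $\Lambda=L^C$ for a suitable $C$, and let $\eta=\Lambda s/\sqrt n$. With high probability there are vectors $v_{ki}$ such that, for all $k,i,j$,
\[
\|v_{ki}\|\le\Lambda,\qquad |\ip{v_{ki},b_{kj}}-\delta_{ij}|\le\Lambda/\sqrt n,\qquad \|\tZ[v_{ki}]_k-b_{\ell i}b_{mi}^\T\|\le\eta .
\]
\end{lemma}

By \eqref{eq:standing}, both $\eta$ and $\zeta:=\eta+\sigma n^{3/4}$ are negligible. It matters that the last bound is in spectral norm. In Frobenius norm, the other components can outweigh the $i$th one by a polynomial factor.

\subsection{Identifiability}
We turn Lemma \ref{lem:duals} into a system of constraints.

\begin{defn}
A \emph{certificate} is a tuple of vectors $x_k,y_k\in\R^n$, $k=1,2,3$, such that
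\begin{equation}\label{eq:cert}
\|W_k^{-1}x_k\|\le3,\quad \|y_k\|\le\Lambda,\quad |\ip{x_k,y_k}-1|\le\eta,\quad \|\tZ[y_k]_k-x_\ell x_m^\T\|\le\eta .
\end{equation}
\end{defn}

With high probability $(b_{ki},v_{ki})_k$ is a certificate for every $i$. To compare it with an arbitrary one, define the polynomials
\[
t=x_1\circ x_2\circ x_3,\quad P_{ki}=\ip{v_{ki},x_k},\quad Q_{ki}=\ip{y_k,b_{ki}},\quad \pi_i=\prod_kP_{ki},\quad \pi_i'=\prod_kQ_{ki}.
\]
An inequality between polynomials is \emph{provable} if it has a sum-of-squares proof of constant degree from \eqref{eq:cert}; see Appendix \ref{app:sos}. For a scalar or vector polynomial $p$, the statement $p=\Os(\eps)$ means that $\|p\|^2\lesssim\eps^2$ is provable.

\begin{lemma}\label{lem:dich}
For all $k$ and $i$, we have $P_{ki}(t-t_i)=\Os(\eta)$ and $Q_{ki}(t-t_i)=\Os(\eta)$. Consequently, the product of either of $P_{ki},Q_{ki}$ with either of $1-\pi_i,\,1-\pi_i'$ is $\Os(\eta)$. Moreover, $P_{ki}P_{mj}=\Os(\eta)$ for $i\ne j$.
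\end{lemma}

In other words, a certificate either describes the $i$th component or is almost invisible to its dual vectors. This holds however strongly the components are correlated. The proof (Appendix \ref{app:dich}) contracts $\tZ$ with one true and one candidate dual vector, and evaluates the result in two ways. It is an approximate form of the uniqueness argument behind \cite{Har,LRA}, which needs exact dual bases and hence $R\le n$.

\section{Moment relaxation for overcomplete tensors}
\subsection{The relaxation}
A \emph{pseudo-measure} is a linear functional $\pE$ on polynomials of bounded degree that respects all provable inequalities. Summation over the $R$ true certificates is an example, which we call the true measure. Let $\mathcal K$ be the convex set of tensors $\tD$ for which $\tD(p_1,p_2,p_3)\le L^C\zeta$ has a sum-of-squares proof of constant degree from $\|p_k\|\le1$. We look for a pseudo-measure with
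\begin{equation}\label{eq:sdp}
\pE1=R,\qquad \tY-\pE\bigl[W_1^{-1}x_1\circ W_2^{-1}x_2\circ W_3^{-1}x_3\bigr]\in\mathcal K .
\end{equation}
To find all components, we add the constraint
\begin{equation}\label{eq:all}
\pE\,x_kx_k^\T\preceq\lambda I\quad(k=1,2,3),
\end{equation}
where $\lambda=L^Cs^2$ in general and $\lambda=L^C\kappa$ for spread means. To find almost all components, we require instead that
\begin{equation}\label{eq:most}
\pE\,\ip{y_1\circ y_2\circ y_3,\;x_1'\circ x_2'\circ x_3'}^2\le1+L^C\eta
\end{equation}
be provable as an inequality in the variables $(x',y')$ of a second certificate. Both problems are semidefinite programs of polynomial size.

The following lemma (proven in Appendix \ref{app:cond}) justifies the choice of $\lambda$ and controls the local geometry. For a triple $\Theta$ of $n\times R$ matrices, let $F(\Theta)=\sum_i\theta_{1i}\circ\theta_{2i}\circ\theta_{3i}$. Its derivative at $B=(B_1,B_2,B_3)$ vanishes on the \emph{rescalings}, the triples with columns $c_{ki}b_{ki}$ where $\sum_kc_{ki}=0$.

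\begin{lemma}\label{lem:cond}
With high probability,
(i) $\|B_k\|^2\le\lambda$;
(ii) all but $2n/\log n$ eigenvalues of $W_k^{-1}$ are $\lesssim1$;
(iii) every triple $\Xi$ is within Frobenius distance $\lesssim\sqrt\lambda\,\|DF(B)\Xi\|$ of a rescaling.
\end{lemma}

Any solution of the relaxation must put mass on the true components, as we show in Appendix \ref{app:mass}.

\begin{lemma}\label{lem:mass}
With high probability, the true measure satisfies \eqref{eq:sdp}--\eqref{eq:most}, and the following hold.

(i) If $\eta\lambda$ is negligible, then every solution of \eqref{eq:sdp} and \eqref{eq:all} satisfies $\pE\pi_i^2\in[\frac12,2]$ and $\pE\,\pi_i^2\|t-t_i\|^2\lesssim\eta^2$ for all $i$.

(ii) Every solution of \eqref{eq:sdp} and \eqref{eq:most} satisfies $\pE\pi_i^2\in[\frac12,2]$ and $\pE\,\pi_i^2\|t-t_i\|^2\lesssim\eta$ for all but a negligible fraction of the indices $i$.
\end{lemma}

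\subsection{Extracting the components}
The polynomial $\pi_i$ singles out $t_i$, but we do not know it. The next lemma finds a substitute. Its proof (Appendix \ref{app:round}) combines whitening with reweighting \cite{BKS}, Gaussian contraction \cite{MSS}, and truncation of an unfolding \cite{SS}.

\begin{lemma}\label{lem:round}
Given $\pE$ and a negligible $\eps\ge\eta$, one can compute in randomized polynomial time a list of linear forms $f$ in $t$ with the following property, with high probability. For every $i$ with $\pE\pi_i^2\in[\frac12,2]$ and $\pE\,\pi_i^2\|t-t_i\|^2\lesssim\eps^2$, the list contains an $f$ such that
\[
\pE_f\|t-t_i\|^2\lesssim\eps,\qquad\text{where }\ \pE_fp:=\pE[f^2p]/\pE f^2 .
\]
\end{lemma}

This leads to a four-step estimator.
\begin{enumerate}
\item[(i)] Compute $W_k$ and $\tZ$, and solve \eqref{eq:sdp} and \eqref{eq:all}.
\item[(ii)] Apply Lemma \ref{lem:round} with $\eps=\eta$. Keep the candidates $\hat t=\pE_ft$ with $\pE_f\|t-\hat t\|^2\le L^C\eta$, and select a maximal subset with pairwise distances at least $\sqrt\eta$.
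\item[(iii)] For each selected $\hat t_i$, let $\hat b_{2i},\hat b_{3i}$ be the top left singular vectors of its mode-2 and mode-3 unfoldings, and let $\hat b_{1i}=\hat t_i(\cdot,\hat b_{2i},\hat b_{3i})$. Form the convex set
\[
\mathcal B=\bigl\{\Theta:\ \|\theta_{ki}-\hat b_{ki}\|\le L^C\eta,\ \ \|\Theta_k\|\le L^C\sqrt\lambda,\ \ \ip{\theta_{2i},\hat b_{2i}}=\ip{\theta_{3i},\hat b_{3i}}=1\bigr\}.
\]
\item[(iv)] Take any $\Theta^0\in\mathcal B$, put $J=DF(\Theta^0)$, and iterate
\begin{equation}\label{eq:newton}
\Theta^{\tau+1}=\mathop{\rm arg\,min}_{\Theta\in\mathcal B}\ \|\tZ-F(\Theta^\tau)-J(\Theta-\Theta^\tau)\| .
\end{equation}
Output $\hat\tT_i=W_1^{-1}\theta_{1i}\circ W_2^{-1}\theta_{2i}\circ W_3^{-1}\theta_{3i}$ for the last iterate.
\end{enumerate}
To make $J$ independent of the noise in \eqref{eq:newton}, we draw a fresh standard Gaussian tensor $\tE'$. Steps (i)--(iii) use $\tY+\sigma(\log n)\tE'$ in place of $\tY$, and step (iv) uses $\tY-\sigma\tE'/\log n$ with the same matrices $W_k$. The two noise tensors are independent.

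\subsection{Analysis}
We can now state our main results, which are proven in Appendix \ref{app:main}. The running time is polynomial in $n$ and $\log(1/\delta)$, with an absolute exponent, where $\delta>0$ is the desired precision. Components are recovered up to their order.

\begin{thm}\label{thm:exact}
Let the means be arbitrary, $n\le R\le n^{7/6}/L^{C_*}$, and $\sigma\le1/n$. With high probability, the estimator returns $R$ rank-one tensors with
\[
\max_i\|\hat\tT_i-\tT_i\|\le n^C\sigma+\delta .
\]
\end{thm}

\begin{thm}\label{thm:denoise}
Let the means be spread, $n\le R\le n^{5/4}/L^{C_*}$, and $\sigma\le n^{-3/4}/L^{C_*}$. With high probability, the conclusion of Theorem \ref{thm:exact} holds, every component is recovered with relative error $o(1)$, and
\[
\Bigl\|\sum_i\hat\tT_i-\tX^*\Bigr\|\le(1+o(1))\,\sigma\sqrt{3Rn}+\delta .
\]
\end{thm}

A tensor of rank $R$ has $R(3n-2)$ free parameters, so the last bound is the error of least squares on a known linear space of the same dimension. For constant $\rho$ the components have norm of order one, and $1/\sigma$ is the signal-to-noise ratio. Up to logarithms, the condition on $\sigma$ is thus the one that unfolding needs for a single component \cite{ZT,HSS}.

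\begin{thm}\label{thm:list}
Let the means be arbitrary, and assume only \eqref{eq:standing}. In polynomial time one can compute orthogonal projectors $\hat\Pi_k$ of rank at least $n-2n/\log n$ and a list of tensors with the following property, with high probability. For all but $o(R)$ indices $i$, the tensor $\hat\Pi_1a_{1i}\circ\hat\Pi_2a_{2i}\circ\hat\Pi_3a_{3i}$ is nonzero, and some member of the list approximates it with relative error $o(1)$. For spread means, $\hat\Pi_k=I$.
\end{thm}

\section{Conclusion}
We have shown that linear rank is not a barrier for smoothed third order tensors. A random perturbation supplies approximate dual vectors, and these give a uniqueness proof simple enough to be carried out inside a convex relaxation. A local step then yields exact recovery and, for spread means, the ideal denoising error. Two questions remain open. We have not proved exact recovery up to rank $n^{3/2}$, where we only obtain a list. We also do not know whether superlinear rank is tractable for every inverse polynomial $\rho$.

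\appendix
\section{Details of the relaxation}\label{app:sos}
We write \eqref{eq:cert} as polynomial equations with slack variables. A scalar constraint $q\ge0$ (with norms and absolute values squared) becomes $q=z^2$. A constraint $\|M\|\le\eta$ becomes $\eta^2I-MM^\T=NN^\T$ and $\eta^2I-M^\T M=N'N'^\T$. The inequality $p\le q$ is provable if $q-p$ is a sum of squares plus multiples of these equations, all of degree at most an absolute constant. We take pseudo-measures of a larger constant degree, so that $\pE_f$ also respects provable inequalities.

The Cauchy--Schwarz inequality is provable, and so are products of provably nonnegative polynomials. Hence a bounded number of $\Os$ terms can be added and multiplied as usual. All of $x_k,y_k,t,P_{ki},Q_{ki}$ are $\Os(1)$. We use two further rules, both consequences of $2ab\le a^2+b^2$:
\begin{itemize}
\item if $p=\Os(\eps)$ is scalar, then $\pm p\lesssim\eps$ and $\pm pqq'\lesssim\eps(q^2+q'^2)$ for all polynomials $q,q'$;
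\item if $S^2\le\eps S$, then $S\le\eps$.
\end{itemize}
All inequalities between polynomials below are provable, with polynomially bounded coefficients. The convex programs can be solved to exponentially small error in polynomial time, and as usual we ignore this error.

\section{Proofs}
We use the following bound on Gaussian series \cite{Tropp}. If $M_a$ are fixed $d_1\times d_2$ matrices and $\gamma_a$ are independent standard normal or random sign variables, then
\begin{equation}\label{eq:series}
\mathbb P\Bigl(\Bigl\|\sum_a\gamma_aM_a\Bigr\|\ge r\Bigr)\le(d_1+d_2)e^{-r^2/2\nu^2},\quad \nu^2=\max\Bigl(\Bigl\|\sum_aM_aM_a^\T\Bigr\|,\Bigl\|\sum_aM_a^\T M_a\Bigr\|\Bigr).
\end{equation}
By symmetrization and Markov's inequality, independent random matrices $M_a$ of polynomial size satisfy, with high probability,
\begin{equation}\label{eq:type}
\Bigl\|\sum_a(M_a-\E M_a)\Bigr\|\le\log n\,\Bigl(\sum_a\E\|M_a\|^2\Bigr)^{1/2}.
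\end{equation}
We also use that $\|a_{ki}\|\le3$, $\|G_k\|\le3\sqrt\kappa$, and $\|E_{(k)}\|\le3n$ with high probability.

\subsection{Proof of Lemma \ref{lem:duals}}\label{app:duals}
Let $\bar\tX=\E\tX^*$. Its unfolding $\bar X_{(k)}=\bar A_k(\bar A_\ell\odot\bar A_m)^\T$ is a product of two matrices of Frobenius norm at most $\sqrt R$. Each has fewer than $n/4$ singular values above $2\sqrt\kappa$. Hence there is a deterministic projector $\Pi_k$ of rank $d=\lceil n/2\rceil$ with $\|\Pi_k\bar X_{(k)}\|\le4\kappa$. Define
\[
u_{ki}=\frac{n}{\rho d}\,\Pi_kg_{ki},\qquad v_{ki}=W_k^{-1}u_{ki}.
\]
Let $c=n/(\rho^2d)$. Gaussian and $\chi^2$ tail bounds give, for all $i,j$,
\begin{equation}\label{eq:u}
\ip{u_{ki},a_{kj}}=\delta_{ij}+\Os(n^{-1/2}),\quad \ip{u_{ki},u_{kj}}=c\,\delta_{ij}+\Os(n^{-1/2}),\quad \Bigl\|\sum_iu_{ki}u_{ki}^\T\Bigr\|\lesssim\kappa .
\end{equation}
Since $\ip{v_{ki},b_{kj}}=\ip{u_{ki},a_{kj}}$, this proves the second claim.

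The components are independent, so $\E\|\tX^*-\bar\tX\|^2\le\sum_i\E\|\tT_i\|^2\le8R$. Thus $\|\Pi_kY_{(k)}\|_F^2\lesssim n\kappa^2+R+\sigma^2n^3\lesssim ns^2$ with high probability. The same bound follows for every $\tY^{(i)}:=\tY-\tT_i$. Since $u_{ki}$ is Gaussian and independent of $\tY^{(i)}$, we get $\|\tY^{(i)}[u_{ki}]_k\|_F\lesssim s$ for all $i$. This gives the first claim:
\[
\|v_{ki}\|^2\le\|u_{ki}\|^2+\|\tY[u_{ki}]_k\|_F^2/s^2\lesssim1 .
\]

For the third claim, define $W_k^{(i)}$ from $\tY^{(i)}$ in the same way as $W_k$ from $\tY$. Since $\|\tT_i\|\le27$ and $s\ge1$, we have $(W_k^{(i)})^{-2}\preceq CW_k^{-2}$, and therefore $W_k^2\preceq C(W_k^{(i)})^2$. Hence
\[
\|\tZ[v_{ki}]_k-b_{\ell i}b_{mi}^\T\|\le 9|\ip{u_{ki},a_{ki}}-1|+C\,\bigl\|W_\ell^{(i)}\,\tY^{(i)}[u_{ki}]_k\,W_m^{(i)}\bigr\| .
\]
Given $\tY^{(i)}$, the last matrix is a Gaussian series with $\nu\lesssim n^{-1/2}\max_{k'}\|W_{k'}^{(i)}Y^{(i)}_{(k')}\|\lesssim s/\sqrt n$. In the general case the last step holds by the definition of $W_{k'}^{(i)}$. In the spread case it follows from $\|X^*_{(k)}\|\le3\|A_k\|\|A_\ell\|\lesssim\kappa$. Now apply \eqref{eq:series} and a union bound over $i$.\qed

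\subsection{Proof of Lemma \ref{lem:dich}}\label{app:dich}
We drop the index $i$ from $P,Q,\pi,b,v$. Contract $\tZ$ with $v_k$ in mode $k$ and with $y_\ell$ in mode $\ell$. By Lemma \ref{lem:duals} the result is $Q_\ell b_m+\Os(\eta)$. By \eqref{eq:cert} it is $P_kx_m+\Os(\eta)$. Thus, for every ordering of the modes,
\begin{equation}\label{eq:key}
P_kx_m=Q_\ell b_m+\Os(\eta).
\end{equation}
The inner product with $v_{mj}$, $j\ne i$, gives the last claim. The inner products with $v_m$ and $y_m$ give
\[
Q_\ell=P_kP_m+\Os(\eta),\qquad P_k=Q_\ell Q_m+\Os(\eta).
\]
Substituting the first relation twice into the second, we obtain $P_k=P_k\pi+\Os(\eta)$.

By \eqref{eq:key}, $P_k(x_m-P_mb_m)=\Os(\eta)$ for $m\ne k$. Also $P_k(x_k-P_kb_k)=\Os(\eta)$, because we may replace the outer $P_k$ by $P_k\pi$, which has the factor $P_\ell$. Replacing the three factors of $t$ one at a time gives
\[
P_kt=P_k\pi\,t_i+\Os(\eta)=P_kt_i+\Os(\eta).
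\]
The claim for $Q_\ell$ follows from $Q_\ell=P_kP_m+\Os(\eta)$. Finally, take inner products with $v_1\circ v_2\circ v_3$ and with $y_1\circ y_2\circ y_3$.\qed

\subsection{Proof of Lemma \ref{lem:cond}}\label{app:cond}
The matrices $W_k$ depend on the perturbation, so we first set aside the part of the randomness that they can suppress. Let $\vartheta=L^3\kappa$. Let $H_k$ be the $R\times R$ projector onto the right singular vectors of $\bar A_\ell\odot\bar A_m$ with singular value above $\sqrt\vartheta$. The columns of that matrix have norm at most one. Hence all entries of $H_k$ are at most $1/\vartheta$ in absolute value, and its rank is at most $n/L^3$.

Let $\Pi_k'$ project onto the orthogonal complement of both the range of $A_kH_k$ and the left singular vectors of $\bar A_k$ with singular value above $\sqrt{\kappa\log n}$. Its rank $d_k$ is at least $n-2n/\log n$. We condition on the matrices $G_kH_k$. This fixes $\Pi_k'$ and does not change the law of $G_k(I-H_k)$. We have
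\[
A_k':=\Pi_k'A_k=\bar A_k'+\rho G_k',\qquad \bar A_k'=\Pi_k'\bar A_k(I-H_k),\qquad G_k'=\Pi_k'G_k(I-H_k).
\]
Here $\|A_k'\|\le C\sqrt{\kappa\log n}$, and the columns of $\bar A_k'$ have norm at most $1+\sqrt{\kappa\log n/\vartheta}\le2$.

\emph{Part (ii).} By Schur's inequality, $\|A_\ell\odot A_m-\bar A_\ell\odot\bar A_m\|\le C\sqrt\kappa$. Therefore
\[
\|\Pi_k'Y_{(k)}\|\le\|A_k'\|\,\|(A_\ell\odot A_m)(I-H_k)\|+3\sigma n\lesssim s .
\]
It follows that $S_k:=\Pi_k'W_k^{-1}$ has norm $\lesssim1$, which proves (ii).

\emph{Part (i).} Let $U_k=\frac{n}{\rho d_k}G_k'$, and write
\[
N_k:=U_k^\T A_k'=I-H_k+\Delta_k .
\]
Then $\E\Delta_k=0$. With high probability, its entries are $\Os(n^{-1/2})$ and $\|\Delta_k\|\le CL\kappa$. We claim that
\begin{equation}\label{eq:KR}
\|N_\ell*N_m-I\|=o(1),\qquad\|U_\ell\odot U_m\|\lesssim1 .
\end{equation}
Expand $N_\ell*N_m$. The terms with a factor $I$ sum to a diagonal matrix $I+o(1)$. The remaining terms with a factor $H$ have norm at most $CL\kappa/\vartheta=o(1)$, by Schur's inequality. This leaves $\Delta_\ell*\Delta_m$.

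Fix $\Delta_\ell$, and choose an orthonormal basis of the range of $\Pi_m'$ in which all entries of $\bar A_m'$ are $\Os(n^{-1/2})$; a random basis has this property. Let $\gamma_a,\alpha_a$ be the rows of $U_m,A_m'$ in this basis. Then $\Delta_\ell*\Delta_m$ is the centered sum of the $d_m$ independent matrices ${\rm diag}(\gamma_a)\,\Delta_\ell\,{\rm diag}(\alpha_a)$. Each has root mean square norm $\lesssim\kappa/n$. By \eqref{eq:type}, $\|\Delta_\ell*\Delta_m\|\lesssim\kappa/\sqrt n$, which is negligible. The same calculation with $\bar A'$ replaced by zero bounds $(U_\ell^\T U_\ell)*(U_m^\T U_m)$, and \eqref{eq:KR} follows.

Since $N_\ell*N_m=(U_\ell\odot U_m)^\T(A_\ell\odot A_m)$, the least singular value of $A_\ell\odot A_m$ is $\gtrsim1$. In the general case we conclude $\|B_k\|\lesssim\|W_kX_{(k)}^*\|\le s+3\sigma n\le4s$. In the spread case $\|B_k\|^2=\|A_k\|^2\lesssim\kappa$.

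\emph{Part (iii).} Let $\tD=DF(B)\Xi$ and $\Xi_k'=S_k\Xi_k$. After adding a rescaling to $\Xi$, we may assume that $U_2^\T\Xi_2'$ and $U_3^\T\Xi_3'$ have zero diagonal. Contracting two modes of $\tD$ gives
\begin{gather}
D_{(k)}\,(S_\ell^\T U_\ell\odot S_m^\T U_m)=\Xi_k(N_\ell*N_m)^\T+B_kM_k^\T,\label{eq:jac}\\
M_k:=(U_\ell^\T\Xi_\ell')*N_m+N_\ell*(U_m^\T\Xi_m').\notag
\end{gather}
By \eqref{eq:KR}, the left-hand side has Frobenius norm $\lesssim\|\tD\|$.

Put $\Phi=\sum_k\|\Xi_k'\|_F$. The off-diagonal entries of $N_k$ are at most $2/\vartheta$, and $\|U_k\|\le C\sqrt\kappa/\rho$. Hence the off-diagonal part of $M_k$ has Frobenius norm at most $C\sqrt\kappa\,\Phi/(\rho\vartheta)$. The diagonal part vanishes for $k=1$, and has Frobenius norm at most $C\|\Xi_1'\|_F/\rho$ for $k=2,3$. Multiply \eqref{eq:jac} by $S_k$. The matrix $S_kB_k=A_k'$ has norm at most $C\sqrt{\kappa\log n}$ and columns of norm at most $3$. We get
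\[
\|\Xi_1'\|_F\le L^C\|\tD\|+\frac{C\Phi}{L^2},\qquad \|\Xi_k'\|_F\le L^C\|\tD\|+\frac{C\Phi}{L^2}+\frac C\rho\|\Xi_1'\|_F\quad(k=2,3).
\]
Since $1/(\rho L^2)=o(1)$, these imply $\Phi\lesssim\|\tD\|$. Using \eqref{eq:jac} once more, now without $S_k$, gives $\|\Xi_k\|_F\lesssim\sqrt\lambda\,\|\tD\|$.\qed

\subsection{Proof of Lemma \ref{lem:mass}}\label{app:mass}
Write $p_k=W_k^{-1}x_k$, so that $\|p_k\|\le3$ and $P_{ki}=\ip{u_{ki},p_k}$. By \eqref{eq:u}, $\sum_iP_{ki}^2\lesssim\kappa$. Steps 1--3 adapt arguments of \cite{HSS,GM}. We apply them to the dual vectors, which are purely random even though the factors are not.

\emph{Step 1: two Gaussian tensors.} For independent random matrices $M_a$ and any vectors $q,r$,
\begin{equation}\label{eq:cs}
\sum_a(q^\T M_ar)^2-\sum_a\E(q^\T M_ar)^2=(q\otimes q)^\T\sum_a(M_a\otimes M_a-\E\,M_a\otimes M_a)\,(r\otimes r),
\end{equation}
and the middle matrix is bounded by \eqref{eq:type}. For the $n$ slices of $\tE$, its norm is $\lesssim n^{3/2}$, and the sum of expectations on the left is $n\|q\|^2\|r\|^2$. By Cauchy--Schwarz in the first mode, $\sigma\tE\in\mathcal K$. Hence the true measure satisfies \eqref{eq:sdp}. It satisfies \eqref{eq:all} by Lemma \ref{lem:cond}(i).

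Moreover, evaluating \eqref{eq:sdp} at $(u_{1i},u_{2i},u_{3i})$ and using \eqref{eq:u}, every solution has
\begin{equation}\label{eq:first}
\pE\pi_i=\tX^*(u_{1i},u_{2i},u_{3i})+\Os(\zeta)=1+\Os(Rn^{-3/2}+\zeta)=1+\Os(\zeta).
\end{equation}

Next fix all $u_{2i},u_{3i}$, and let $M_a=\sum_i(u_{1i})_a\,u_{2i}u_{3i}^\T$, with coordinates taken in an orthonormal basis of the range of $\Pi_1$. By \eqref{eq:series} and \eqref{eq:u}, $\E\|M_a\|^4\lesssim(\kappa/n)^2$. So the middle matrix in \eqref{eq:cs} has norm $\lesssim\kappa/\sqrt n\le\eta$. Put $z_i=P_{2i}P_{3i}$ and $\Omega_{ij}=\ip{u_{1i},u_{1j}}-c\,\delta_{ij}$. With $q=p_2$ and $r=p_3$, identity \eqref{eq:cs} becomes
\begin{equation}\label{eq:gm}
z^\T\Omega z=\Os(\eta).
\end{equation}

\emph{Step 2: fourth moments.} Fix $k$. Let $h_i$ be polynomials with $h_i^2\lesssim P_{ki}^2$ and $h_i=\Os(\eps)$, and let $S=\sum_iP_{ki}^2h_i^2=\ip{p_k,\sum_iP_{ki}h_i^2u_{ki}}$. We use Cauchy--Schwarz, \eqref{eq:u}, and $\pm2P_{ki}P_{kj}\le P_{ki}^2+P_{kj}^2$ to get
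\[
S^2\lesssim\sum_iP_{ki}^2h_i^4+n^{-1/2}S\sum_jh_j^2\lesssim(\eps^2+\eta)S .
\]
Thus $S\lesssim\eps^2+\eta$. Take $h_i=P_{ki}$, and then $h_i=P_{ki}(1-\pi_i)$, which is $\Os(\eta)$ by Lemma \ref{lem:dich}. Since $2P_{ki}^2P_{\ell i}^2\le P_{ki}^4+P_{\ell i}^4$, we obtain
\begin{equation}\label{eq:four}
\sum_iP_{ki}^2P_{\ell i}^2\lesssim1,\qquad\sum_iz_i^2(1-\pi_i)^2\lesssim\eta .
\end{equation}

\emph{Step 3: small correlations cancel.} Let $\omega=\sum_iz_i(1-\pi_i)u_{1i}$. Then
\[
\|\omega\|^2=c\sum_iz_i^2(1-\pi_i)^2+z^\T\Omega z+\sum_{i,j}\Omega_{ij}\,z_i^2P_{1i}\,z_j(\pi_j-2).
\]
The first two terms are $\lesssim\eta$ by \eqref{eq:four} and \eqref{eq:gm}. The third is $\lesssim n^{-1/2}\sum_iz_i^2\sum_j(P_{2j}^2+P_{3j}^2)\lesssim\eta$. Therefore
\begin{equation}\label{eq:cancel}
\sum_i(\pi_i-\pi_i^2)=\ip{p_1,\omega}=\Os(\sqrt\eta).
\end{equation}

\emph{Step 4: feasibility of \eqref{eq:most}.} Let $S=\sum_i\pi_i^2$. For $i\ne j$, write $\pi_i\pi_j=(P_{1i}P_{2j})(P_{2i}P_{3i})(P_{1j}P_{3j})$. Lemma \ref{lem:dich} and \eqref{eq:four} give
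\[
\sum_{i\ne j}\pi_i^2\pi_j^2\lesssim\eta^2,\qquad\sum_i(\pi_i^4-\pi_i^2)\lesssim\eta\sum_iz_i^2\lesssim\eta .
\]
Hence $2S\le S^2+1\le S+1+L^C\eta$, that is, $S\le1+L^C\eta$. This is \eqref{eq:most} for the true measure.

\emph{Step 5: conclusion.} Since $\pi_i=z_iP_{1i}$, Lemma \ref{lem:dich} gives
\begin{equation}\label{eq:conc}
\pE\,\pi_i^2\|t-t_i\|^2\lesssim\eta^2\,\pE z_i^2 .
\end{equation}

For (i), constraint \eqref{eq:all} gives $\pE P_{ki}^2\lesssim\lambda$. We have $\pi_i-\pi_i^2=P_{2i}P_{3i}\,\Os(\eta)$, so \eqref{eq:first} yields $\pE\pi_i^2=1+\Os(\zeta+\eta\lambda)$. Also $z_i=z_i\pi_i+P_{2i}\,\Os(\eta)$, so $\pE z_i^2\lesssim\pE\pi_i^2+\eta^2\lambda\lesssim1$. Now (i) follows from \eqref{eq:conc}.

For (ii), evaluating \eqref{eq:most} at the $i$th true certificate gives $\pE\pi_i'^2\le1+L^C\eta$. By Lemma \ref{lem:dich}, $\pi_i^2(1-\pi_i'^2)\lesssim\eta z_i^2$, and by Step 4, $\pi_i^2\le1+L^C\eta$. Together these give
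\[
\pE\pi_i^2\le1+L^C\eta\,(1+\pE z_i^2).
\]
By \eqref{eq:four}, the average of $\pE z_i^2$ over $i$ is $\lesssim1$. By \eqref{eq:first} and \eqref{eq:cancel}, the average of $\pE\pi_i^2$ is $1+\Os(\zeta+\sqrt\eta)$. Hence the average of $|\pE\pi_i^2-1|$ is negligible. By Markov's inequality, all but a negligible fraction of the indices satisfy $\pE\pi_i^2\in[\frac12,2]$ and $\pE z_i^2\le1/\eta$. Apply \eqref{eq:conc}.\qed

\subsection{Proof of Lemma \ref{lem:round}}\label{app:round}
We regard $t$ as a vector of dimension $n^3$, and define
\[
\Sigma=\pE\,tt^\T+\eps I,\qquad\psi=\Sigma^{-1/2}t,\qquad\tS=\pE\,\psi\circ\psi\circ\psi .
\]
Let $\Gamma$ be the unfolding of the symmetric tensor $\tS$, and $V=(I+\Gamma\Gamma^\T)^{-1/2}$. Draw a standard Gaussian vector $\xi$, compute the top eigenvector $\hat e$ of $M_\xi=V\tS[\xi]V$, and add $f=\ip{\hat e,\psi}$ to the list if $\pE f^2>0$. We show that one trial succeeds for a given $i$ with probability $n^{-C}$. Polynomially many trials then suffice.

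Since $\pE\psi\psi^\T\preceq I$, Cauchy--Schwarz gives $\|\pE\,h\psi^\T\|_F^2\le\pE\|h\|^2$ for every vector polynomial $h$. Let $\phi=v_{1i}\circ v_{2i}\circ v_{3i}$, $w=\pE\pi_i^2$, $e_0=\Sigma^{1/2}\phi$, and $\psi_i=\Sigma^{-1/2}t_i$. Then
\[
\ip{e_0,\psi}=\pi_i,\qquad\|e_0\|^2=w+\Os(\eps),\qquad e_1:=\pE\,\pi_i\psi=e_0-\eps\Sigma^{-1/2}\phi=e_0+\Os(\sqrt\eps).
\]
Taking $h=\pi_i(\psi-\psi_i)$ gives $\|\tS[e_0]-\psi_ie_1^\T\|_F\lesssim\sqrt\eps$. The matrix $\tS[e_0]$ is symmetric, so $\psi_ie_1^\T-e_1\psi_i^\T=\Os(\sqrt\eps)$. Apply this to $e_0$, using $\ip{e_1,e_0}=w$ and $\ip{\psi_i,e_0}=1+\Os(\eta)$. We get $w\psi_i=e_0+\Os(\sqrt\eps)$. With $e=e_0/\|e_0\|$ and $\beta=w^{-1/2}$, it follows that
\[
\Gamma^\T e=\beta\,e\otimes e+\Os(\sqrt\eps),\qquad\Gamma(e\otimes e)=\tS[e]e=\beta e+\Os(\sqrt\eps).
\]

Thus $\chi=(e,e\otimes e)$ is an approximate eigenvector of $D=\bigl(\begin{smallmatrix}0&\Gamma\\\Gamma^\T&0\end{smallmatrix}\bigr)$. By the spectral theorem, $\|\varphi(D)\chi-\varphi(\beta)\chi\|\le\|D\chi-\beta\chi\|$ for every $1$-Lipschitz function $\varphi$. The functions $(1+r^2)^{-1/2}$ and $r(1+r^2)^{-1/2}$ give
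\[
Ve=\frac{e}{\sqrt{1+\beta^2}}+\Os(\sqrt\eps),\qquad\Bigl\|\tS[Ve]-\frac{\beta\,ee^\T}{\sqrt{1+\beta^2}}\Bigr\|_F\lesssim\sqrt\eps .
\]
In particular $M_e=\alpha ee^\T+\Os(\sqrt\eps)$, where $\alpha=\beta/(1+\beta^2)\ge0.4$.

Write $\xi=ge+\xi'$ with $\xi'\perp e$. The Gaussian series $M_{\xi'}$ has $\nu^2\le\|V\Gamma\Gamma^\T V\|\le1$. Moreover, $\E\|M_{\xi'}e\|^2\le\|\tS[Ve](I-ee^\T)\|_F^2\lesssim\eps$. So with probability at least $1/2$ we have $\|M_{\xi'}\|\le C_0\sqrt{\log n}$ and $M_{\xi'}e=\Os(\sqrt\eps)$, for an absolute constant $C_0$. Independently, $g\ge20C_0\sqrt{\log n}$ with probability $n^{-C}$.

On these events, all eigenvalues of $M_\xi$ except the top one are at most $g/10$, and $M_\xi e=g\alpha e+\Os(g\sqrt\eps)$. Hence $\hat e=\pm e+\Os(\sqrt\eps)$. So $f=\pm\pi_i/\|e_0\|+f'$ with $\pE f'^2\lesssim\eps$. It follows that $\pE f^2\ge1/2$ and $\pE f^2\|t-t_i\|^2\lesssim\eps$.\qed

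\subsection{Proofs of Theorems \ref{thm:exact}--\ref{thm:list}}\label{app:main}
\begin{proof}[Proof of Theorems \ref{thm:exact} and \ref{thm:denoise}]
Splitting the noise multiplies $\sigma$ by at most $2\log n$, which is absorbed in $C_*$. In Theorem \ref{thm:exact} we have $\eta\lambda\lesssim\kappa^3/\sqrt n$. In Theorem \ref{thm:denoise} we have $\eta\lambda\lesssim\kappa^2/\sqrt n+\sigma\kappa\sqrt n$. In both cases $\eta\lambda$ is negligible. By Lemmas \ref{lem:mass}(i) and \ref{lem:round}, for every $i$ step (ii) keeps a candidate within $\Os(\sqrt\eta)$ of $t_i$.

\emph{There are no spurious candidates.} By \eqref{eq:cert}, $\tZ(y_1,y_2,y_3)=1+\Os(\eta)$. Since $\sigma\tE\in\mathcal K$, this gives $\pm(\sum_i\pi_i'-1)\lesssim\zeta$. By Lemma \ref{lem:cond}(i), $\sum_iQ_{ki}^2\lesssim\lambda$. Lemma \ref{lem:dich} then gives $\pm\sum_i(\pi_i'-\pi_i'^2)\lesssim\eta\lambda$, and we obtain
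\[
\tfrac12\le\sum_i\pi_i'^2\le2,\qquad\sum_i\pi_i'^2\|t-t_i\|^2\lesssim\eta^2\lambda\le\eta .
\]
For any kept candidate $\hat t=\pE_ft$, it follows that
\[
\tfrac12\min_i\|t_i-\hat t\|^2\le\pE_f\sum_i\pi_i'^2\|t_i-\hat t\|^2\le4\,\pE_f\|t-\hat t\|^2+L^C\eta\lesssim\eta .
\]
For the minimizing index $i$ we thus have $\pE_f\|t-t_i\|^2\lesssim\eta$. Now write
\[
\hat t-t_i=\pE_f\,\pi_i(t-t_i)+\pE_f\,(1-\pi_i)(t-t_i).
\]
The first term is $\Os(\eta)$ by Lemma \ref{lem:dich}. So is the second, because $1-\pi_i=\ip{v_{1i}\circ v_{2i}\circ v_{3i},t_i-t}+\Os(\eta)$. Hence every kept candidate is within $\Os(\eta)$ of a true component. By Lemma \ref{lem:duals}, $\|b_{ki}\|\gtrsim1$ and $\|t_i-t_j\|\gtrsim1$ for $i\ne j$. So step (ii) selects exactly one $\hat t_i=t_i+\Os(\eta)$ for each $i$.

\emph{The local step converges.} Rescale the factors of each $t_i$, keeping their outer product, so that they satisfy the equality constraints of $\mathcal B$. Call the result $\Theta^*$. By the perturbation bound for singular vectors, its columns are $\hat b_{ki}+\Os(\eta)$, and the scale factors have absolute value between $L^{-C}$ and $L^C$. Thus $\Theta^*\in\mathcal B$.

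Let $\mathcal L$ be the space of triples $\Xi$ with $\xi_{ki}\perp\hat b_{ki}$ for $k=2,3$. It contains all differences of points of $\mathcal B$. If $\Xi\in\mathcal L$ has columns $\tilde\xi_{ki}+c_{ki}\theta^*_{ki}$ with $\sum_kc_{ki}=0$, then $|c_{ki}|\le\|\tilde\xi_{ki}\|$ for $k=2,3$, so $\|\Xi\|_F\lesssim\|\tilde\Xi\|_F$. Hence Lemma \ref{lem:cond}(iii) gives $\|\Xi\|_F\lesssim\sqrt\lambda\,\|DF(\Theta^*)\Xi\|$ on $\mathcal L$.

For $\Theta,\Theta'\in\mathcal B$, the tensor $(DF(\Theta)-DF(\Theta'))\Xi$ is a sum of six terms like $\sum_i\xi_{1i}\circ(\theta_{2i}-\theta_{2i}')\circ\theta_{3i}$. By Schur's inequality, each has norm $\lesssim\eta\sqrt\lambda\,\|\Xi\|_F$. Since $\eta\lambda$ is negligible, we get for all $\Theta\in\mathcal B$
\begin{align}
\|\Theta-\Theta^*\|_F&\lesssim\sqrt\lambda\,\|J(\Theta-\Theta^*)\|,\label{eq:low}\\
\|F(\Theta)-F(\Theta^*)-J(\Theta-\Theta^*)\|&\le o(1)\,\|J(\Theta-\Theta^*)\|.\label{eq:lin}
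\end{align}

Let $\tD=\tZ-F(\Theta^*)$ be the noise in step (iv), and let $\tD_J$ be its projection onto the range of $J$. By \eqref{eq:newton}, $J(\Theta^{\tau+1}-\Theta^*)$ is the Euclidean projection of
\[
\tD_J+F(\Theta^*)-F(\Theta^\tau)-J(\Theta^*-\Theta^\tau)
\]
onto the convex set $J(\mathcal B-\Theta^*)$, which contains the origin. So \eqref{eq:lin} gives
\[
\|J(\Theta^{\tau+1}-\Theta^*)\|\le\|\tD_J\|+o(1)\,\|J(\Theta^\tau-\Theta^*)\| .
\]
Hence $\|J(\Theta^\tau-\Theta^*)\|\le(1+o(1))\|\tD_J\|+2^{-\tau}n^C$.

We have $\|\tD_J\|\le2\sigma n^{3/2}$ and $\|W_k^{-1}\|\le n^C$. So \eqref{eq:low} gives the bound of Theorem \ref{thm:exact} after $O(\log(n/\delta))$ iterations. In Theorem \ref{thm:denoise}, $W_k=I$, and the relative error of each component is $\Os(\eta)$ by the definition of $\mathcal B$. The entries of $\tD$ are i.i.d.\ Gaussian with variance $(1+o(1))\sigma^2$, independent of $J$, and $J$ has rank at most $3Rn$. Therefore $\|\tD_J\|\le(1+o(1))\sigma\sqrt{3Rn}$ with high probability, and \eqref{eq:lin} completes the proof.
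\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
Solve \eqref{eq:sdp} and \eqref{eq:most}, and apply Lemma \ref{lem:round} with $\eps=\sqrt\eta$. By Lemma \ref{lem:mass}(ii), for all but $o(R)$ indices $i$, one of the tensors $\pE_ft$ equals $t_i+\Os(\eta^{1/4})$.

Let $\hat\Pi_k$ project onto the eigenvectors of $W_k$ with eigenvalue at least $L^{-C_1}$, for a large absolute constant $C_1$. By Lemma \ref{lem:cond}(ii) it has the required rank, and it is the identity in the spread case. Moreover, $\|\hat\Pi_ka_{ki}\|\ge\|b_{ki}\|-3L^{-C_1}\gtrsim1$. Apply $\hat\Pi_kW_k^{-1}$, which has norm $\lesssim1$, to mode $k$ of each tensor in the list. The resulting relative error is $\Os(\eta^{1/4})$, which is negligible.
\end{proof}

\end{document}
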